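# The Regret of the MEF Maritime Path Planning Algorithm: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou *et al.* introduced the mission–executing–feedback (MEF) algorithm, a tree-based contextual bandit, and stated a regret bound for it. That bound is false in general: for some admissible parameters, no algorithm meets it. We give a short proof of a corrected bound. We keep the original smoothness and packing assumptions, with $d$-dimensional contexts fixed in advance. We read MEF as using dyadic context cells, a neighbor radius at most proportional to the cell side, and the expansion threshold that solves its balance equation. Whenever the stated rate is sublinear, the worst-case regret of this algorithm over $n$ rounds is $\Theta(n^{1-1/(3d)}(\ln n)^{1/(3d)})$. This gives the stated rate wherever it is true for this algorithm, and identifies that range exactly. The proof needs no bound on the depth of the tree and no decomposition of the regret by depth.**

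***Index Terms*—Contextual bandits, lower bounds, maritime path planning, regret, tree search.**

## I. Introduction

The best route through a stretch of ocean depends on the vessel, and it has to be learned from noisy reports. Zhou *et al.* [1] treated this as a contextual bandit problem. Their MEF algorithm partitions a $d$-dimensional space of vessel contexts. In each part, it searches a binary tree over a $d_O$-dimensional ocean. A parameter $r\ge0$ inflates its exploration bonus.

Their main result [1, Th. 1] bounds the regret after $n$ rounds, and it is reported with two different exponents. Put

$$s=\frac{d(2-rd_O)}{d_O+2}.$$

The discussion after the theorem announces the exponent

$$\alpha=\frac34+\frac{(r+1)d_O}{4(d_O+2)}+\frac1{2d}=1-\frac{s-2}{4d}.$$

The final expression in the displayed bound [1, (7)] has order $n^\beta(\ln n)^{2/(d_O+2)}$, where

$$\beta=\alpha+\frac1{2d}=1-\frac{s-4}{4d}.$$

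**Neither version is true for all parameters, so the theorem cannot be proved as printed.** We prove the sharp rate instead, and deduce each version on the range where it holds. We do not reproduce the numerical constants in [1, (7)].

The tree search in MEF comes from the high confidence tree algorithm of Azar *et al.* [2], which builds on Bubeck *et al.* [3]. As in [2], the analysis in [1] first bounds the depth of the tree and then proves concentration for every node up to that depth. Its bound also passes through a cutoff depth. The supplement containing those proofs was not available to us, so our comparison rests on the main text.

Slivkins [4] analyzed a different algorithm, which partitions contexts and actions jointly. Zhu and Dunson [5] and Wang *et al.* [6] gave short analyses of other joint-partition algorithms for fully Lipschitz rewards. They bound regret through the size of the partition and the Cauchy–Schwarz inequality. Their argument is the closest to ours, and we borrow it. It does not apply directly to MEF, whose cells share samples and whose rewards are smooth only at the optimal action.

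Our other tools also have precedents. Optimism along a branch is from [2], [3], and charging a node to the samples of its parent is from [2]. Martingales stopped after a given number of samples appear in [4], and the first $\sqrt n$ rounds are discarded in [6]. Splitting context cells by arrival counts appears in [4], [7]. Lower bounds built from small bumps are standard [8], [9].

Our contributions are the following. The first two concern MEF as specified in Section IV-A, under the assumptions of Section III.

1) We bound the regret by $O(n^{1-1/(3d)}(\ln n)^{1/(3d)})$ for $s\ge1$. This covers every case with $\alpha<1$. A union bound over *rounds* removes the depth lemma, and one count of cell–node pairs replaces the analysis by depth.
2) We prove a matching lower bound. With the logarithmic factor of [1, (7)], the exponent $\beta$ is valid exactly when $s\le16/3$, and $\alpha$ exactly when $s\le10/3$.
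3) We show that no algorithm attains $\beta$ in the worst case if $s>8$, or $\alpha$ if $s>6$. This does not depend on how MEF is read.

Sections II and III give the model and the assumptions. Section IV describes the algorithm and proves the upper bound. Section V proves the lower bounds and compares the exponents, and Section VI discusses the scope of the results.

## II. System Model

### A. Ocean Subdomain

The ocean $\mathcal O$ carries a dissimilarity $D\ge0$ with $D(o,o)=0$. Each node $v$ of an infinite binary tree has a region $\mathcal R_v\subseteq\mathcal O$ and a fixed representative $o_v\in\mathcal R_v$. The region of the root is $\mathcal O$, and the regions of two siblings partition that of their parent.

### B. Vessel Context

The contexts $x_1,\dots,x_n\in[0,1]^d$ form an arbitrary sequence fixed in advance, with $n\ge2$. The dimension $d\ge1$ is called $d_C$ in [1]. Distances between contexts are Euclidean. A *cell of level $k$* is one of the $2^{dk}$ dyadic cubes of side $2^{-k}$. Boundaries are assigned so that the levels form nested partitions.

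### C. Feedback

In round $t$, the learner sees $x_t$, chooses $o_t\in\mathcal O$, and receives $y_t\in[0,1]$. Given the past and this choice, $y_t$ has mean $\mu(o_t,x_t)$. This includes the i.i.d. feedback of [1].

## III. Performance Metric

### A. Regret

Assume that $\mu(\cdot,x_t)$ attains its maximum $\mu_t^*$ at a point $o_t^*$. Define

$$\Delta_t(o)=\mu_t^*-\mu(o,x_t)\in[0,1],\qquad \mathrm{RE}_n=\mathbb E\sum_{t=1}^n\Delta_t(o_t).$$

### B. Tree Structure and Lipschitz Condition

*Assumption 1 (Tree and Packing):* There are constants $\nu_1>\nu_2>0$, $\rho\in(0,1)$ and $C_O,d_O>0$ with the following properties. Each region of depth $h$ has diameter at most $\nu_1\rho^h$ and contains a ball $\{o:D(o_v^\circ,o)\le\nu_2\rho^h\}$. Moreover,

$$2^h\le C_O(\nu_2\rho^h)^{-d_O}\qquad(h\ge0).\tag{1}$$

Inequality (1) follows from the packing hypothesis in [1, Sec. III-B]. For $\epsilon'<\epsilon$, that hypothesis allows at most $C_O(\epsilon')^{-d_O}$ disjoint balls of radius $\epsilon'$ in the $\epsilon$-optimal set, and this set is all of $\mathcal O$ once $\epsilon\ge1$. Remark 2 treats a weaker reading.

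*Assumption 2 (Smoothness):* For some $L>0$ and all $o,x,x',t$,

$$|\mu(o,x)-\mu(o,x')|\le L\|x-x'\|,\qquad \Delta_t(o)\le D(o_t^*,o).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $d$, the constants above, and the fixed parameters of the algorithm.

## IV. The MEF Algorithm

### A. Algorithm Description

Fix $\lambda>0$, $r\ge0$, $\delta\in(0,1)$, $\kappa\ge\sqrt d$ and $p\ge1$. MEF uses $p=2d$; keeping $p$ general adds no work. Following [1], [2], set $c=2/\sqrt{1-\rho}$, $c_1=(\rho/(3\nu_1))^{1/8}$, $t^+=2^{\lfloor\log_2t\rfloor+1}$, and

$$\ell_t=\max\Big\{0,\ \ln\frac{t^+}{c_1\delta}\Big\},\qquad \theta_k=\lambda2^{pk}\ln n.$$

Each cell owns a finite subtree of the ocean tree. Initially this is the root and its two children. Round $t$ has three steps.

*1) Context Partition:* Let $k=k_t$ be the least level at which the cell containing $x_t$ holds fewer than $\theta_k$ of $x_1,\dots,x_{t-1}$, counted with multiplicity. Call this cell $Q_t$.

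The *pool* $P_t$ consists of the rounds $u<t$ with $x_u\in Q_t$ or $\|x_u-x_t\|\le\rho_t^c$. The radius $\rho_t^c\in[0,\kappa2^{-k}]$ may depend on the contexts, but not on the feedback. Thus every pooled context is within $\kappa2^{-k}$ of $x_t$.

*2) Renewal:* For a node $v$ of depth $h\ge1$, let $T_v$ be the number of pooled rounds in which $v$ was selected. Let $\widehat\mu_v$ be their average feedback. Put

$$w_v=\nu_1\rho^h2^{rdk},\qquad e_v=c\sqrt{\ell_t/T_v},\qquad U_v=\widehat\mu_v+w_v+e_v,$$

with $e_v=U_v=\infty$ if $T_v=0$. In the tree of $Q_t$, put $B_v=U_v$ if $v$ is a leaf or $T_v=0$. Otherwise put

$$B_v=\min\Big\{U_v,\ \max_{v'\text{ a child of }v}B_{v'}\Big\}.$$

*3) Search and Expansion:* Call $v$ *saturated* if

$$T_v\ge c^2\ell_t/w_v^2.\tag{2}$$

Walk down from the root, always moving to the child with the larger $B$-value, and to the left in a tie. Stop at the first nonroot node $v_t$ that is a leaf or is unsaturated. Play $o_t=o_{v_t}$. If $v_t$ is a saturated leaf, add its children to the tree of $Q_t$.

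This description settles four points that [1] leaves open or states in two ways.

- A split halves every coordinate, as in the text of [1, Sec. IV-A]. Algorithm 3 there halves one coordinate at a time.
- No value of $\rho_t^c$ is given in [1]. We allow any radius up to a constant multiple of the cell side.
- The threshold (2) solves the balance equation $w_v=e_v$ in [1, (5)]. The closed form printed there is larger by a factor $2^{rdk}$. The two agree for $r=0$, and Remark 1 treats the larger one.
- The predecision step affects only which vessels arrive. We take the arrivals as given.

### B. Regret Analysis

Put

$$p_0=2+(1+rd)d_O.$$

For $p=2d$, the condition $p\ge p_0$ is the same as $s\ge1$.

Since $\mathrm{RE}_n\le n$, we may assume that $n$ exceeds a suitable constant. Then $\ell_t\asymp\ln n$ for $\sqrt n<t\le n$. Write $b_k=L\kappa2^{-k}$. Call round $t$ *good* if $t>\sqrt n$ and

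$$|\widehat\mu_v-\mu(o_v,x_t)|\le e_v+b_{k_t}\quad\text{for all }v\text{ with }T_v>0.\tag{3}$$

The first lemma controls a single round.

*Lemma 1:* The expected number of rounds that are not good is at most $\sqrt n+O(1)$. In a good round, every nonroot node $v$ on the walk satisfies

$$\Delta_t(o_v)\le2b_{k_t}+w_v+2e_v.\tag{4}$$

*Proof:* Fix $t>\sqrt n$, a round $u\in P_t$, and $1\le j\le t$. Let $S$ be the sum of the noises $y_i-\mu(o_i,x_i)$ over the first $j$ rounds $i\in P_t$ with $i\ge u$ and $v_i=v_u$. Use all such rounds if there are fewer than $j$.

The pool is deterministic, so whether round $i$ is included is decided before $y_i$ is drawn. Hoeffding's lemma [10] says that a centered variable $\xi$ with range of length one satisfies $\mathbb Ee^{\zeta\xi}\le e^{\zeta^2/8}$ for all real $\zeta$. Applying it conditionally in each round gives $\mathbb Ee^{\zeta S-\zeta^2N/8}\le1$, where $N\le j$ is the number of included rounds. Hence $\mathbb Ee^{\zeta S}\le e^{\zeta^2j/8}$. Chernoff's bound and $c^2\ge4$ give

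$$\Pr\big(|S|>c\sqrt{j\ell_t}\big)\le2e^{-2c^2\ell_t}\lesssim t^{-8}.$$

There are at most $t^2$ pairs $(u,j)$. So, with probability $1-O(t^{-6})$, all of them satisfy $|S|\le c\sqrt{j\ell_t}$. Given $v$ with $T_v>0$, take $u$ to be its first pooled selection and $j=T_v$. Its average noise is then at most $e_v$ in absolute value. Replacing the pooled contexts by $x_t$ changes the means by at most $b_{k_t}$, so (3) holds. Summing over $t$ proves the first claim.

Now let $t$ be good, and write $b=b_{k_t}$. If $o_t^*\in\mathcal R_v$, then $\Delta_t(o_v)\le w_v$, so (3) gives $U_v\ge\mu_t^*-b$. By induction from the leaf upward, $B_v\ge\mu_t^*-b$ along the branch containing $o_t^*$. The first nonroot node of the walk therefore satisfies the same bound, and $B$-values do not decrease along the walk. For each nonroot node $v$ on it,

$$\mu_t^*-b\le B_v\le U_v\le\mu(o_v,x_t)+b+w_v+2e_v.\qquad\blacksquare$$

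The second lemma counts the different choices made at one level. Let $I_k$ be the set of good rounds with $k_t=k$. Let $M_k$ be the number of distinct pairs $(Q_t,v_t)$ with $t\in I_k$.

*Lemma 2:* If $p\ge p_0$, then $M_k\lesssim4^{-k}n/\ln n$.

*Proof:* At the cost of a factor two, we count the pairs $(Q_t,v')$, where $v'$ is the parent of $v_t$. Call $v'$ *shallow* if it is the root or $w_{v'}\ge2^{-k}$, and *deep* otherwise.

A shallow node of depth $h\ge1$ has $\rho^{-h}\le\nu_12^{(1+rd)k}$. By (1), there are $\lesssim2^{(p_0-2)k}$ shallow nodes. A cell of level $k\ge1$ is used only if its parent cell holds at least $\theta_{k-1}$ contexts. Hence $\lesssim2^{-pk}n/\ln n$ cells of level $k$ are used, and this is also true for $k=0$. The number of pairs with $v'$ shallow is therefore

$$\lesssim2^{-(p-p_0)k}\,4^{-k}n/\ln n.\tag{5}$$

If $v'$ is deep, it was saturated when the walk passed through it. By (2), it had been selected in $\gtrsim4^k\ln n$ pooled rounds. Charge the pair to those rounds. Round $u$ is charged only by pairs whose node is $v_u$ and whose cell contains a point within $\kappa2^{-k}$ of $x_u$. There are at most $(2\kappa+2)^d$ such pairs. So $\lesssim n/(4^k\ln n)$ pairs have $v'$ deep. $\blacksquare$

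The regret bound now follows by summation.

*Theorem 1 (Regret Bound):* Under Assumptions 1 and 2, the algorithm of Section IV-A with $p\ge p_0$ satisfies

$$\mathrm{RE}_n\lesssim n\Big(\frac{\ln n}{n}\Big)^{1/(d+p)}.$$

In particular, for $p=2d$ and $s\ge1$,

$$\mathrm{RE}_n\lesssim n^{1-\frac1{3d}}(\ln n)^{\frac1{3d}}.$$

*Proof:* Suppose that a pair $(Q,v)$ occurs in $m$ rounds of $I_k$, and number them $0,\dots,m-1$. In the round numbered $j$ we have $T_v\ge j$. The node $v$ is saturated in at most one of these rounds, because it must then be a leaf and is expanded at once. Bound the regret of that round and of round number $0$ by one each. In the others $w_v<e_v$. By (4), the pair contributes at most

$$2+2b_km+3c\sum_{j=1}^{m-1}\sqrt{\ell_n/j}\ \lesssim\ 2^{-k}m+\sqrt{m\ln n}.\tag{6}$$

Put $n_k=|I_k|$. By the Cauchy–Schwarz inequality and Lemma 2,

$$\sum_{t\in I_k}\Delta_t(o_t)\lesssim2^{-k}n_k+\sqrt{n_kM_k\ln n}\lesssim2^{-k}\sqrt{n\,n_k}.\tag{7}$$

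Let $\varepsilon=(\ln n/n)^{1/(d+p)}$. A cell of level $k$ is used at most $\theta_k+1$ times, so

$$n_k\le2^{dk}(\theta_k+1)\lesssim n(2^k\varepsilon)^{d+p}.$$

Also $n_k\le n$. Summing (7) and adding the rounds that are not good gives

$$\mathrm{RE}_n\lesssim\sqrt n+n\sum_{k\ge0}2^{-k}\min\big\{1,(2^k\varepsilon)^{(d+p)/2}\big\}.$$

Since $d+p\ge3$, the summands are at most $\varepsilon$ and decay geometrically on both sides of $2^k=1/\varepsilon$. Also $\sqrt n\lesssim n\varepsilon$. Thus $\mathrm{RE}_n\lesssim n\varepsilon$. $\blacksquare$

The next two remarks cover other readings of [1].

*Remark 1 (The Larger Threshold):* If the threshold in (2) is multiplied by $2^{rdk}$, Theorem 1 holds for $p\ge p_0+rd$. Both lemmas are unchanged. A node with a deep parent has $w_v<2^{-k}$, so the final bound in (6) still holds for it. An unsaturated node with a shallow parent has $w_v<2^{rdk/2}e_v$, so its last term in (6) becomes $\sqrt{2^{rdk}m\ln n}$. In the Cauchy–Schwarz step, these pairs have weight $2^{rdk}$. The first factor in (5) absorbs this weight, and the final bound in (7) follows.

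*Remark 2 (Near-Optimality Dimension):* For $r=0$, inequality (1) can be replaced by the following weaker hypothesis. For each $A$, uniformly in $t$ and $h$, only $O_A(\rho^{-hd_O})$ nodes of depth $h$ have $\Delta_t(o_v)\le A\rho^h$.

Indeed, (1) was used only to count the shallow parents paired with one cell. A nonroot shallow parent $v'$ is saturated, so (4) gives $\Delta_t(o_{v'})\le2b_k+3w_{v'}$. Moving to a fixed context that occurs in the same cell adds at most $2b_k$. The gap there is at most $(4L\kappa+3)\nu_1\rho^h$. Summing the hypothesis over the shallow depths gives $O(2^{d_Ok})$ parents, as required.

## V. Lower Bounds and Numerical Comparison

### A. Lower Bounds

Fix any ocean and tree satisfying Assumption 1, and any $L>0$. One example that meets all the geometric hypotheses of [1] is the unit interval with its dyadic tree, $\rho=1/2$, $\nu_1=1$, $\nu_2=1/4$ and $d_O=1$.

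For a given algorithm, let $W_n$ be the supremum of $\mathrm{RE}_n$ over context sequences and feedback laws satisfying Assumption 2. The final bound in [1, (7)] involves only $n$ and structural constants, so it is a claim about $W_n$.

Both lower bounds use the same family of instances. Put $\gamma=\min\{1,L,\nu_2\rho\}$.

*Lemma 3:* There is a function $\chi:\mathcal O\to[-1,1]$ with the following property. Let $0<\eta\le1$, let $X\subset[0,1]^d$ have pairwise distances at least $\eta$, and choose signs $\sigma_z=\pm1$ for $z\in X$. Then some Bernoulli feedback law satisfies Assumption 2 and has

$$\Delta_t(o)=\frac{\gamma\eta}{2}\big(1-\sigma_{x_t}\chi(o)\big)\quad\text{whenever }x_t\in X.\tag{8}$$

*Proof:* Let $o^+$ and $o^-$ be the centers of the two disjoint balls of depth one. With $(z)_+=\max\{z,0\}$, define

$$\chi(o)=\Big(1-\frac{D(o^+,o)}{\nu_2\rho}\Big)_+-\Big(1-\frac{D(o^-,o)}{\nu_2\rho}\Big)_+ .$$

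Then $\chi(o^\pm)=\pm1$. Checking inside and outside the ball about $o^\pm$ gives $1\mp\chi(o)\le2D(o^\pm,o)/(\nu_2\rho)$. Put

$$f(x)=\sum_{z\in X}\sigma_z\big(\eta/2-\|x-z\|\big)_+,\qquad \mu(o,x)=\tfrac12+\gamma f(x)\chi(o).$$

The summands of $f$ are nonzero on disjoint balls, so $f$ is $1$-Lipschitz and $|f|\le1/2$. Thus $\mu$ takes values in $[0,1]$ and is $L$-Lipschitz in $x$. If $\pm f(x)\ge0$, then $o^\pm$ is optimal at $x$, and the gap of $o$ is

$$\gamma|f(x)|\big(1\mp\chi(o)\big)\le D(o^\pm,o).$$

Finally, $f(z)=\sigma_z\eta/2$ for $z\in X$, which gives (8). $\blacksquare$

By (8), round $t$ has expected regret $\gamma\eta/2$ whenever $\sigma_{x_t}$ is a fair sign independent of $o_t$.

*Theorem 2 (Lower Bounds):* In the setting above:

(a) Every algorithm has $W_n\ge\frac\gamma4n^{1-1/d}$.

(b) The algorithm of Section IV-A, with either expansion threshold, has $W_n\gtrsim n(\ln n/n)^{1/(d+p)}$ for all large $n$.

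*Proof:* (a) Let $m=\lceil n^{1/d}\rceil$. Take the contexts to be $n$ distinct points of a grid of spacing $\eta=1/m$, and give them independent fair signs. Feedback before round $t$ does not depend on $\sigma_{x_t}$, so neither does $o_t$. The regret averaged over the signs is $n\gamma/(2m)\ge\gamma n^{1-1/d}/4$. Some choice of signs gives at least this much.

(b) We use pairs of contexts that the algorithm does not distinguish. Fix an integer $a$ with $2^a\ge2\kappa$. Let $j$ be the largest integer with $n2^{-dj}\ge4\theta_{j+a}$. For large $n$ we have $j\ge0$ and $\theta_0\ge1$. Put $K=j+a+d+3$ and $\eta=2^{-K-1}$. The choice of $j$ gives

$$\eta\asymp(\ln n/n)^{1/(d+p)},\qquad n2^{-dj}<2^{d+2}\theta_{j+a+1}\le\theta_K.$$

Call the points $z\in2^{-j}\{0,\dots,2^j-1\}^d$ *sites*. Attach to each site the context $z$ with sign $+1$ and the context $z+(\eta,0,\dots,0)$ with sign $-1$. These two contexts share a cell at every level up to $K$. Contexts of different sites lie in different cells of level $j$, and are at distance at least $2^{-j-1}\ge\eta$.

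Visit the sites cyclically. At each visit, choose one of the two contexts by a fresh fair coin.

Let $n/2+1\le t\le n$. The current site has had $\lfloor(t-1)2^{-dj}\rfloor$ earlier visits. This number is at least $\theta_{j+a}$ and less than $\theta_K$, so $j+a<k_t\le K$. Hence $Q_t$ is the same for both outcomes of the current coin. Since $\kappa2^{-k_t}<2^{-j-1}$, the pool is exactly the set of earlier visits to this site, again for both outcomes.

Therefore $o_t$ is independent of the current coin. The average regret is at least $(n/2-1)\gamma\eta/2$, and some fixed sequence of coins gives at least this much. $\blacksquare$

### B. Range of the Original Bound

*Corollary 1:* Consider the algorithm of Section IV-A with $p=2d$, in the setting of Section V-A. Put $\Lambda_n=(\ln n)^{2/(d_O+2)}$. Then

$$W_n=O(n^\beta\Lambda_n)\iff s\le\frac{16}3,\qquad W_n=O(n^\alpha\Lambda_n)\iff s\le\frac{10}3.$$

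When the inequality for $s$ is strict, the factor $\Lambda_n$ can be omitted.

*Proof:* If $s\le2$, then $\beta>\alpha\ge1$, and both bounds follow from $W_n\le n$. If $s>2$, Theorems 1 and 2(b) give

$$W_n\asymp n^{1-\frac1{3d}}(\ln n)^{\frac1{3d}}.$$

Now $\beta\ge1-1/(3d)$ exactly when $s\le16/3$, and $\alpha\ge1-1/(3d)$ exactly when $s\le10/3$. A strict inequality between exponents overrides the logarithms. At equality, $\Lambda_n$ suffices because $2/(d_O+2)\ge s/d>1/(3d)$. $\blacksquare$

Likewise, $1-1/d>\beta$ when $s>8$, and $1-1/d>\alpha$ when $s>6$. In those ranges, Theorem 2(a) refutes the corresponding bound for every algorithm.

### C. Numerical Comparison

Table I evaluates the exponents for $d_O=1$ and $r=0$. The last row is a counterexample to [1, (7)] under any reading of MEF.

**TABLE I.** Exponents of $n$ for $d_O=1$ and $r=0$

| $d$ | Announced, $\alpha$ | Displayed, $\beta$ | Exact, $p=2d$ | Exact, $p=3$ | Lower bound for all algorithms |
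|---|---|---|---|---|---|
| 4 | 0.958 | 1.083 | 0.917 | 0.857 | 0.750 |
| 5 | 0.933 | 1.033 | 0.933 | 0.875 | 0.800 |
| 8 | 0.896 | 0.958 | 0.958 | 0.909 | 0.875 |
| 10 | 0.883 | 0.933 | 0.967 | 0.923 | 0.900 |
| 13 | 0.872 | 0.910 | 0.974 | 0.938 | 0.923 |

## VI. Conclusion and Discussion

For $s\ge1$, we determined the worst-case regret of MEF, as specified in Section IV-A, up to a constant factor. The upper bound uses one estimate for a single round and one count of cell–node pairs. It yields each rate stated in [1] on the whole range where that rate holds for this algorithm.

The limiting factor is that MEF refines its context cells slowly. Taking $r=0$ and $p=d_O+2$ in Theorem 1 gives the exponent $1-1/(d+d_O+2)$. This is the known optimal exponent for Lipschitz contextual bandits on Euclidean cubes [4], [8].

Our upper bound does not cover contexts chosen in response to feedback, or the variant that splits one coordinate at a time. For the larger threshold of Remark 1, the negative parts of Corollary 1 hold unchanged. We have proved its nontrivial positive parts for that threshold only when $(s-1)(d_O+2)\ge rd$.

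## References

[1] P. Zhou, W. Zhao, J. Li, A. Li, W. Du, and S. Wen, "Massive maritime path planning: A contextual online learning approach," *IEEE Trans. Cybern.*, vol. 51, no. 12, pp. 6262–6273, 2021.

[2] M. G. Azar, A. Lazaric, and E. Brunskill, "Online stochastic optimization under correlated bandit feedback," in *Proc. ICML*, 2014, pp. 1557–1565.

[3] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *J. Mach. Learn. Res.*, vol. 12, pp. 1655–1695, 2011.

[4] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, pp. 2533–2568, 2014.

[5] X. Zhu and D. Dunson, "Lipschitz bandit optimization with improved efficiency," arXiv:1904.11131, 2019.

[6] T. Wang, W. Ye, D. Geng, and C. Rudin, "Towards practical Lipschitz bandits," arXiv:1901.09277, 2019.

[7] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," *IEEE Trans. Signal Process.*, vol. 63, no. 14, pp. 3700–3714, 2015.

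[8] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," in *Proc. AISTATS*, 2010, pp. 485–492.

[9] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," in *Proc. COLT*, 2010.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
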